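# An Integral Test for Strong Convergence of Projected Gradient Methods: Consistent Problems on Semigroup-Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected gradient method and FISTA, with no regularizing term. The objective is smooth and convex, its global minimizer $x^*$ is feasible, and its excess over the minimum is comparable with $\|\varphi(B)^{-1}(x-x^*)\|^2$. Here $B$ is nonnegative and self-adjoint, $\varphi$ is a nondecreasing weight with $\varphi(\lambda)/\lambda$ monotone, and the constraint set is invariant under $e^{-\tau B}$. Both methods converge strongly if $\int_1^\infty \lambda^{-1}\log^{-2}(2+\varphi(\lambda)/\lambda)\,d\lambda=\infty$. If the integral is finite, the spectrum of $B$ has no large gaps, and $x^*\notin\ker B$, both can fail on a suitable invariant set. For least squares on a torus with attainable data and an operator that smooths by exactly $s$ derivatives, strong convergence therefore holds for all translation-invariant closed convex constraints if and only if $s\le2$. It also holds for nonnegative inversion of the Radon transform in dimensions two and three, with attainable data.

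## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. We are concerned with the problem

$$\min_{x\in C}f(x) \tag{1.1}$$

and with the projected gradient method

$$x_{n+1}=P_C(x_n-\gamma\nabla f(x_n)),\quad n\ge0. \tag{1.2}$$

If (1.1) has a solution and $0<\gamma<2/L$, the iterates converge weakly. They converge strongly when $\nabla f$ is strongly monotone [1], but Hundal's example [2] shows that they need not do so in general. Xu [3] restored strong convergence by viscosity and Tikhonov terms. Fan and Yao [4] did so with the scheme

$$x_{n+1}=P_C\big(I+\theta_n(\sigma h-B)\big)P_C(I-\gamma\nabla f)x_n, \tag{1.3}$$

in which $h$ is a contraction and $B$ is bounded, self-adjoint and strongly positive.

These works show how (1.2) can be modified, but not when it has to be. This matters in ill-posed problems, where (1.2) is used unmodified as the projected Landweber method and the general theory gives only weak convergence [5, 6]. Norm convergence is known for special constraints, including $\ell^1$-balls [7] (see also [8]), and for the positive cone with one equation, or finitely many under additional conditions [9, 10]. The accelerated method FISTA [11] converges weakly [12–14]. It converges strongly for quadratics on affine sets [15], and can fail to do so for a quadratic on a cone [16].

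Our starting point is the outer projection in (1.3), which is there because the auxiliary step may leave $C$. We consider the opposite situation, in which the flow $e^{-\tau B}$ preserves $C$, and we allow $B\ge0$ to be unbounded. The heat flow and the cone of nonnegative functions are the main example. Suppose that, for some $x^*\in C$ and $0<M_1\le M_2$,

$$M_1\|\varphi(B)^{-1}(x-x^*)\|^2\le f(x)-f(x^*)\le M_2\|\varphi(B)^{-1}(x-x^*)\|^2,\quad x\in H, \tag{1.4}$$

where $\varphi$ is a weight in the sense of Section 2. For least squares this says that the data are attainable and that the operator satisfies the usual two-sided Hilbert scale estimate. We prove that no auxiliary step is needed, for (1.2) or for FISTA, provided that

$$\int_1^\infty\frac{d\lambda}{\lambda\,\log^2\big(2+\varphi(\lambda)/\lambda\big)}=\infty. \tag{1.5}$$

We assume neither compactness of $C$ nor smoothness of $x^*$. If the spectrum of $B$ has no large gaps and $x^*\notin\ker B$, then (1.5) is also necessary for strong convergence on all invariant sets containing $x^*$. The test admits $\varphi(\lambda)=\lambda^a$ exactly for $a\le1$, and $\varphi(\lambda)=\lambda\exp(\log^\beta\lambda)$, $\beta>0$, exactly for $\beta\le1/2$.

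The proof shows that invariance confines the error to a moving window of the spectrum of $B$. An error that does not vanish must keep turning to stay in this window, and (1.5) says that this requires infinite energy.

Several ingredients are borrowed. Testing a variational inequality with a smoothed solution is an idea of Brezis and Stampacchia [17]. The energy estimates follow [11, 12], with a gain from a flatness condition of the kind used in [18]. The counterexamples use Hundal's slowly turning spiral [2].

## 2. Preliminaries

The metric projection satisfies

$$\langle x-P_Cx,\,w-P_Cx\rangle\le0,\quad x\in H,\ w\in C. \tag{2.1}$$

Let $B$ be a nonnegative self-adjoint operator in $H$, possibly unbounded, and let $E_\lambda$ be its spectral projection for $[0,\lambda]$. We use the following terms.

(i) $C$ is *$B$-invariant* if $e^{-\tau B}C\subset C$ for all $\tau\ge0$.

(ii) The spectrum of $B$ has *no large gaps* if, for some $\kappa>1$, it meets $(\lambda,\kappa\lambda)$ for all large $\lambda$. This holds for the Laplacian on $\mathbb R^d$, on a torus, or on a smooth bounded domain.

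(iii) A *weight* is a continuous nondecreasing function $\varphi$ on $[0,\infty)$ such that $\varphi=1$ on $[0,1]$ and $\varphi(\lambda)/\lambda$ is monotone on $[1,\infty)$.

We write $\|x\|_\varphi=\|\varphi(B)^{-1}x\|$, so that $\|x\|_\varphi\le\|x\|$. For $a>0$ we put $\varphi_a(\lambda)=\max\{1,\lambda\}^a$. By monotonicity, (1.5) is equivalent to

$$\sum_{j\ge0}\ell_j^{-2}=\infty,\qquad \ell_j=\log_2\big(2+2^{-j}\varphi(2^j)\big). \tag{2.2}$$

**Lemma 2.1.** *Let $\Lambda\ge1$ and $Q=I-e^{-B/\Lambda}$. For all $x\in H$,*

$$\|E_\Lambda x\|\le\varphi(\Lambda)\|x\|_\varphi,\qquad \|x-E_\Lambda x\|^2\le2\langle Qx,x\rangle,\qquad \|Qx\|_\varphi\le\frac{\|x\|}{\min\{\Lambda,\varphi(\Lambda)\}}.$$

*Proof.* The first two inequalities follow from the spectral theorem. For the third, it suffices to bound $\min\{1,\lambda/\Lambda\}/\varphi(\lambda)$. If $\varphi(\lambda)/\lambda$ is nondecreasing on $[1,\infty)$, then $\varphi(\lambda)\ge\lambda$ everywhere, and $1/\Lambda$ is a bound. Otherwise both $\varphi(\lambda)$ and $\lambda/\varphi(\lambda)$ are nondecreasing, and $1/\varphi(\Lambda)$ is a bound. □

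**Lemma 2.2.** *Assume (1.4), and put $F=f-f(x^*)$ and $\delta=M_1/(4M_2)$. For all $x,h\in H$,*

$$|\langle\nabla f(x),h\rangle|\le4M_2\|x-x^*\|_\varphi\|h\|_\varphi,\qquad \langle\nabla f(x),x-x^*\rangle\ge(1+\delta)F(x).$$

*Proof.* Since $\nabla f(x^*)=0$, we may assume $x\ne x^*$ and, by homogeneity, $\|h\|_\varphi=\|x-x^*\|_\varphi$. Then

$$\langle\nabla f(x),\pm h\rangle\le F(x\pm h)-F(x)\le4M_2\|x-x^*\|_\varphi^2.$$

Next, convexity and (1.4) give

$$F(x)-(1-2\delta)\langle\nabla f(x),x-x^*\rangle\le F\big(x^*+2\delta(x-x^*)\big)\le\delta F(x),$$

and $(1-\delta)/(1-2\delta)\ge1+\delta$. □

Let $\{e_k\}$ be an orthonormal sequence. Let $\{j_k\}$ be increasing positive integers such that $m_k=j_{k+1}-j_k$ is nondecreasing and $\sum 1/m_k<\infty$. For $j$ in the *$k$th block* $j_k\le j<j_{k+1}$, put $\Delta_j=\pi/(2m_k)$, $\vartheta_j=(j-j_k)\Delta_j$, and

$$p_j=\cos\vartheta_j\,e_k+\sin\vartheta_j\,e_{k+1},\qquad g_j=-\sin\vartheta_j\,e_k+\cos\vartheta_j\,e_{k+1}.$$

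We call $(p_j,g_j,\Delta_j)$ a *spiral*.

**Lemma 2.3.** *Every spiral satisfies $\sum\Delta_j^2<\infty$, $p_{j+1}=\cos\Delta_j\,p_j+\sin\Delta_j\,g_j$, and*

$$\langle p_j,g_i\rangle\ge0\quad(i\le j),\qquad |\langle p_j,g_i\rangle|\le(i-j)\Delta_j\quad(i>j). \tag{2.3}$$

*Proof.* The first two statements are immediate. For $i\le j$, the inner product is $\sin(\vartheta_j-\vartheta_i)$ within one block, $\cos\vartheta_i\cos\vartheta_j$ for adjacent blocks, and zero otherwise. For $i>j$ it equals $\langle p_j-p_i,g_i\rangle$, and $\|p_j-p_i\|\le(i-j)\Delta_j$. □

## 3. Main Results

Throughout this section, $\varphi$ is a weight, $f$ is convex with an $L$-Lipschitz gradient and satisfies (1.4), and $C$ is a closed convex set containing $x^*$. We treat both methods together.

**Algorithm 3.1.** Take $x_{-1}=x_0\in C$ and compute

$$y_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=P_C(y_n-\gamma\nabla f(y_n)),\quad n\ge0,$$

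with parameters of one of the following types:

- **(G)** $t_n\equiv1$ and $0<\gamma<2/L$.
- **(F)** $0<\gamma\le1/L$, and $\{t_n\}$ is nondecreasing with $t_0=1$, $t_{n+1}^2-t_{n+1}\le t_n^2$ and $\inf_n t_n/(n+1)>0$.

*Remark 3.2.* Case (G) is (1.2). Case (F) contains FISTA with the original parameters [11] and with those of [12]. Neither $B$ nor $\varphi$ is used in the computation.

**Theorem 3.3.**

*(i) If (1.5) holds and $C$ is $B$-invariant, then every sequence generated by Algorithm 3.1 converges strongly to $x^*$.*

*(ii) Suppose that (1.5) fails, that the spectrum of $B$ has no large gaps, and that $x^*\notin\ker B$. Then there is a $B$-invariant closed convex set $C\ni x^*$ on which, for every choice of parameters of type (G) or (F), some starting point gives a sequence that does not converge strongly.*

The proof uses three propositions. Put $n_j=4^j$ in case (G) and $n_j=2^j$ in case (F). Since $t_n\le n+1$, in both cases

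$$\sum_{n<n_j}t_{n+1}\le2\cdot4^j. \tag{3.1}$$

Set

$$\beta_n=\frac{t_n-1}{t_{n+1}},\qquad v_n=x_n-x_{n-1},\qquad z_n=x_n+(t_n-1)v_n,\qquad q_j=x_{n_j}-x^*,$$

and, with $\eta=(\gamma L-1)^+/(2-\gamma L)$,

$$V_n(w)=2\gamma(t_n^2+\eta)F(x_n)+\|z_n-w\|^2.$$

The letter $K$ denotes constants that may change from line to line.

**Proposition 3.4.** *The limit of $\|x_n-x^*\|$ exists, and*

$$V_{n+1}(w)\le V_n(w)+2\gamma t_{n+1}F(w),\quad w\in C. \tag{3.2}$$

*Moreover, with $K$ independent of $x_0$, each of the quantities*

$$\sup_n\|z_n-x^*\|^2,\quad \sum_n t_{n+1}F(y_n),\quad \sum_n n\|v_n\|^2,\quad \sum_j\big(4^j\|q_j\|_\varphi^2+\|z_{n_j}-x_{n_j}\|^2\big) \tag{3.3}$$

*is at most $K\|x_0-x^*\|^2$.*

*Proof.* Put $R=\|x_0-x^*\|$ and $F_n(w)=F(y_n)+\langle\nabla f(y_n),w-y_n\rangle$, so that $F_n\le F$. The descent lemma and (2.1) give, for $w\in C$,

$$2\gamma F(x_{n+1})\le2\gamma F_n(w)+\|y_n-w\|^2-\|x_{n+1}-w\|^2+(\gamma L-1)\|x_{n+1}-y_n\|^2. \tag{3.4}$$

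In case (G), the choice $w=x_n$ yields

$$(2-\gamma L)\|v_{n+1}\|^2\le2\gamma\big(F(x_n)-F(x_{n+1})\big). \tag{3.5}$$

Thus the last term of (3.4) is at most $2\gamma\eta(F(x_n)-F(x_{n+1}))$. In case (F) that term is nonpositive and $\eta=0$.

Apply (3.4) at the point $(1-t_{n+1}^{-1})x_n+t_{n+1}^{-1}w$ and multiply by $t_{n+1}^2$. We obtain

$$V_{n+1}(w)\le V_n(w)+2\gamma t_{n+1}F_n(w),$$

which implies (3.2). By Lemma 2.2, $F_n(x^*)\le-\delta F(y_n)$. Hence $V_n(x^*)$ is nonincreasing. Since $V_0(x^*)\le KR^2$, the first two bounds in (3.3) follow.

In case (G), $z_n=y_n=x_n$, and $F(x_n)$ is nonincreasing with sum at most $KR^2$. Summation by parts in (3.5) gives the third bound, and Cauchy condensation gives the fourth.

In case (F), we have $x_n=(y_n+\beta_nx_{n-1})/(1+\beta_n)$ with $0\le\beta_n\le1$. So $F(x_n)\le F(y_n)+\frac12F(x_{n-1})$, and therefore $\sum(n+1)F(x_n)\le KR^2$. Put $W_n=2\gamma F(x_n)+\|v_n\|^2$. Taking $w=x_n$ in (3.4), we get

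$$W_{n+1}\le2\gamma F(x_n)+\beta_n^2\|v_n\|^2\le W_n,$$

and hence

$$t_{n+1}^2W_{n+1}\le t_n^2W_n+2\gamma t_{n+1}F(x_n)-t_n\|v_n\|^2.$$

Summing gives the third bound, so $\sum nW_n\le KR^2$. As $W_n$ is nonincreasing, $\sum_j4^jW_{2^j}\le KR^2$ and $n^2W_n\to0$. The fourth bound follows, since $\|z_n-x_n\|^2\le n^2W_n$.

In both cases $V_n(x^*)-\|x_n-x^*\|^2\to0$, so $\|x_n-x^*\|$ converges. □

The next proposition says that invariance keeps the error out of the high part of the spectrum.

**Proposition 3.5.** *Let $C$ be $B$-invariant, and suppose that $\min\{\lambda_j,\varphi(\lambda_j)\}=2^j$ for all $j$. Then $q_j-E_{\lambda_j}q_j\to0$.*

*Proof.* Fix $j$, and put $Q_j=I-e^{-B/\lambda_j}$ and $\alpha_n=\langle v_n,Q_jx_n\rangle$. The point $x_{n+1}-Q_jx_{n+1}$ lies in $C$, so (2.1) gives

$$\langle v_{n+1}-\beta_nv_n+\gamma\nabla f(y_n),\,Q_jx_{n+1}\rangle\le0.$$

The sequence $\{x_n\}$ is bounded. By Lemmas 2.1 and 2.2,

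$$\alpha_{n+1}\le\beta_n\alpha_n+\beta_n\langle v_n,Q_jv_{n+1}\rangle+K2^{-j}\sqrt{F(y_n)},$$

with $K$ independent of $n$ and $j$. Consequently

$$t_{n+1}\alpha_{n+1}^+\le(t_n-1)\alpha_n^++t_n\|v_n\|\|Q_jv_{n+1}\|+K2^{-j}t_{n+1}\sqrt{F(y_n)}.$$

We sum over $n<n_j$, using $\alpha_0=0$ and $\langle Q_jx_n,x_n\rangle-\langle Q_jx_{n-1},x_{n-1}\rangle\le2\alpha_n$. This gives

$$\langle Q_jx_{n_j},x_{n_j}\rangle\le\langle Q_jx_0,x_0\rangle+2\sum_{n}t_n\|v_n\|\|Q_jv_{n+1}\|+K2^{-j}\sum_{n<n_j}t_{n+1}\sqrt{F(y_n)}.$$

Let $j\to\infty$. We have $\|Q_j\|\le1$ and $Q_j\to0$ strongly. The first two terms therefore tend to zero, by (3.3) and dominated convergence. By (3.1) and the Cauchy–Schwarz inequality, the upper limit of the third term is at most $K(\sum_{n\ge N}t_{n+1}F(y_n))^{1/2}$ for every $N$, so it is zero.

Lemma 2.1 now gives $(I-E_{\lambda_j})x_{n_j}\to0$. Since also $(I-E_{\lambda_j})x^*\to0$, the assertion follows. □

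The third proposition gives conditions under which the iterates follow a spiral.

**Proposition 3.6.** *Suppose that there are a spiral, points $w_j\in C$ and a constant $K_0$ such that*

$$\sum_j\big(\|w_j-x^*-p_j\|+4^j\|w_j-x^*\|_\varphi^2\big)<\infty, \tag{3.6}$$

$$\langle x-x^*,g_j\rangle\ge-K_02^j\|x-x^*\|_\varphi\quad\text{for all }x\in C\text{ and all }j. \tag{3.7}$$

*Then, for any fixed parameters of type (G) or (F) and all large $J$, the sequence starting at $x_0=w_J$ does not converge strongly.*

*Proof.* Put $\varepsilon_j=\|w_j-x^*-p_j\|$, and take $J$ so large that $\varepsilon_j\le1$ for $j\ge J$. Then $\|x_0-x^*\|\le2$, so the constants below do not depend on $J$. For $j\ge J$ let $s_j=V_{n_j}(w_j)$. By (3.1) and (3.2),

$$s_J\le K4^JF(w_J),\qquad s_{j+1}\le V_{n_j}(w_{j+1})+K4^{j+1}F(w_{j+1}).$$

Since $p_j$ and $p_{j+1}$ are unit vectors,

$$V_{n_j}(w_{j+1})-s_j\le2\langle z_{n_j}-x^*,p_j-p_{j+1}\rangle+K(\varepsilon_j+\varepsilon_{j+1}).$$

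Lemma 2.3 and (3.7), applied at $x_{n_j}$, give

$$\langle z_{n_j}-x^*,p_j-p_{j+1}\rangle\le K\Delta_j^2+\Delta_j\big(\|z_{n_j}-x_{n_j}\|+K_02^j\|q_j\|_\varphi\big).$$

Adding these inequalities and using (3.3), we find

$$\sup_{j\ge J}s_j\le K\sum_{j\ge J}\big(4^jF(w_j)+\varepsilon_j+\Delta_j^2\big)+K\Big(\sum_{j\ge J}\Delta_j^2\Big)^{1/2}.$$

For large $J$ the right side is at most $1/4$, so $\|z_{n_j}-w_j\|\le1/2$ for all $j\ge J$. Since $\|w_j-x^*\|\to1$ and $z_{n_j}-x_{n_j}\to0$, we get $\lim\|x_n-x^*\|\ge1/2$. But $\|q_j\|_\varphi\to0$, so $x^*$ is the only possible strong limit. □

### The Proof of Theorem 3.3

(i) Let $r=\lim\|x_n-x^*\|$. By (3.3), $2^j\|q_j\|_\varphi\to0$. If $\varphi$ is bounded, this already gives $r=0$.

If $\varphi$ is unbounded and $\varphi(\lambda)/\lambda$ is nonincreasing, choose $\lambda_j\ge1$ with $\varphi(\lambda_j)=2^j$. Then $\lambda_j\ge2^j$. Lemma 2.1 gives $E_{\lambda_j}q_j\to0$, and Proposition 3.5 gives $r=0$.

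It remains to treat the case in which $\varphi(\lambda)/\lambda$, and hence $\ell_j$, is nondecreasing. Suppose that $r>0$. Put $j'=j+\lceil\ell_j\rceil$, so that $\varphi(2^j)\le2^{j'}$. Proposition 3.5 with $\lambda_j=2^j$ and Lemma 2.1 show that

$$\|E_{2^j}q_j\|\to r,\qquad \|E_{2^j}q_{j'}\|\le2^{j'}\|q_{j'}\|_\varphi\to0.$$

Hence, for all large $j$,

$$\frac{r^2}{4}\le\|q_{j'}-q_j\|^2\le(j'-j)\sum_{j\le i<j'}\sigma_i,\qquad \sigma_i=\|q_{i+1}-q_i\|^2.$$

Since $j'-j\le2\ell_j$, it follows that

$$\sum_{j\le i<j'}\ell_i^{-2}\le\frac{j'-j}{\ell_j^2}\le\frac4{j'-j}\le\frac{16}{r^2}\sum_{j\le i<j'}\sigma_i. \tag{3.8}$$

The Cauchy–Schwarz inequality gives $\sigma_i\le3\sum_{n_i<n\le n_{i+1}}n\|v_n\|^2$, so $\sum\sigma_i<\infty$ by (3.3). Adding (3.8) over the consecutive intervals $[j,j')$, $[j',j'')$, and so on, we obtain $\sum\ell_i^{-2}<\infty$. This contradicts (2.2).

(ii) Now $\sum\ell_j^{-2}<\infty$, so the monotone sequence $\ell_j$ increases to infinity. Since $x^*\notin\ker B$, there are $0<\mu\le\mu'$ such that the spectral component $u$ of $-x^*$ in $[\mu,\mu']$ is nonzero.

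First we construct a spiral. Take $j_0\ge1$ so large that $2^{j_0}>\mu'$, that the gap condition holds for $\lambda\ge2^{j_0}$, and that $m_0=\lfloor\ell_{j_0}/3\rfloor$ satisfies $2^{m_0}\ge\kappa$. Define

$$j_{k+1}=j_k+m_k,\qquad m_{k+1}=\lfloor\ell_{j_k}/3\rfloor,\quad k\ge0.$$

The sequence $m_k$ is nondecreasing. For $j_{k-1}\le i<j_k$ we have $\ell_i\le6m_{k+1}$, so $\sum m_{k-1}/m_{k+1}^2<\infty$. Summing the inequality

$$\frac2{m_{k+1}}\le\frac{m_{k-1}}{m_{k+1}^2}+\frac1{m_{k-1}}$$

over $1\le k\le N$ and cancelling, we conclude that $\sum1/m_k<\infty$.

For $k\ge1$ choose a unit vector $e_k$ in the spectral subspace of $(2^{j_{k-1}},\kappa2^{j_{k-1}})$. These intervals are disjoint from each other and from $[\mu,\mu']$. We thus obtain a spiral, indexed by $j\ge j_1$, with $g_i$ in the range of $E_{\kappa2^i}$.

Next we define the constraint set. Fix $c$ with $c\|u\|^2\ge\max\{1,\,2\kappa(1+2\|x^*\|)/\mu\}$, and put

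$$N_i=g_i+c2^iu,\qquad w_j=x^*+p_j+2^{-j}\Delta_ju,$$

$$C=\{x:\ \langle e^{-\tau B}x-x^*,N_i\rangle\ge0\ \text{ for all }\tau\ge0,\ i\ge j_1\}. \tag{3.9}$$

This set is closed, convex and $B$-invariant. We claim that it contains $x^*$ and every $w_j$. By (2.3),

$$\langle w_j-x^*,N_i\rangle=\langle p_j,g_i\rangle+c\|u\|^22^{i-j}\Delta_j\ge0.$$

It therefore suffices to show that $\langle Qw,N_i\rangle\le0$ for $w=x^*$ and $w=w_j$, where $Q=I-e^{-\tau B}$. Put $\rho=1-e^{-\tau\mu}$. Since $1-e^{-\tau\lambda}$ is nondecreasing and concave in $\lambda$ and vanishes at $0$,

$$\langle Qu,u\rangle\ge\rho\|u\|^2,\qquad \|Qg_i\|\le\kappa2^i\rho/\mu. \tag{3.10}$$

As $2^{-j}\Delta_j\le1/2$, we have $\|w\|\le1+2\|x^*\|$ and $\langle Qw,u\rangle\le-\frac12\langle Qu,u\rangle$. Thus

$$\langle Qw,N_i\rangle\le2^i\rho\Big(\frac{\kappa\|w\|}{\mu}-\frac{c\|u\|^2}{2}\Big)\le0,$$

and the claim is proved.

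Finally we verify the hypotheses of Proposition 3.6. Taking $\tau=0$ in (3.9) gives (3.7) with $K_0=c\|\varphi(B)u\|$. For $j$ in the $k$th block,

$$2^j\|w_j-x^*\|_\varphi\le\Delta_j\|u\|+\frac{2^j}{\varphi(2^{j_{k-1}})}.$$

Here $\varphi(2^{j_{k-1}})\ge2^{j_{k-1}+3m_k-1}\ge2^{j_{k+1}+m_k-1}$. So the squares of the fractions add up to at most $4^{1-m_k}$ over the block, and this is summable in $k$. Since also $\sum2^{-j}\Delta_j<\infty$, (3.6) holds. Proposition 3.6 finishes the proof. □

We now specialize to least squares. Let $A$ be a bounded linear operator from $H$ to a Hilbert space, and take

$$f(x)=\tfrac12\|Ax-b\|^2,\qquad b=Ax^*,\quad x^*\in C,\quad L=\|A\|^2. \tag{3.11}$$

Then (1.4) says that $\|Ax\|$ and $\|x\|_\varphi$ are equivalent norms.

**Theorem 3.7.** *Let $H=L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, and suppose that $\|Ax\|$ is equivalent to $\|x\|_{H^{-s}}$ for some $s>0$. Fix parameters of type (G) or (F). Algorithm 3.1 converges strongly for all translation-invariant closed convex sets $C$, all $b\in A(C)$ and all $x_0\in C$ if and only if $s\le2$.*

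*Proof.* Take $B=-\Delta$ and $\varphi=\varphi_{s/2}$. The function $e^{-\tau B}x$ is an average of translates of $x$, so every such $C$ is $B$-invariant. For $s\le2$, apply Theorem 3.3(i).

For $s>2$, repeat the proof of Theorem 3.3(ii) with the following choices. Let $\omega$ be the first coordinate on $\mathbb T^d$. Take $u=-x^*=\cos\omega$, $\mu=\mu'=1$ and $\kappa=2$. Take $e_k$ proportional to $\cos(\nu_k\omega)$, where $\nu_k$ is an integer whose square lies in the prescribed interval. In (3.9), replace the operators $e^{-\tau B}$ by all translations, so that $C$ is translation-invariant.

The functions $x^*,w_j,N_i$ are cosine polynomials in $\omega$. In their inner products, a translation with first coordinate $h$ acts as $I-Q$, where $Q$ multiplies $\cos(\nu\omega)$ by $1-\cos(\nu h)$. Since $0\le1-\cos(\nu h)\le\nu^2(1-\cos h)$, the estimates (3.10) hold with $\rho=1-\cos h$. The rest of the proof is unchanged. □

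The sets covered include the positive cone, $L^p$-balls and total variation balls centered at zero, and their intersections. The next result treats two problems on bounded domains.

**Theorem 3.8.** *Let $H=L^2(\Omega)$, $C=\{x:x\ge0\}$ and $b\in A(C)$. Algorithm 3.1 for (3.11) converges strongly from every $x_0\in C$ in each of the following cases:*

*(a) $\Omega$ is the unit ball of $\mathbb R^2$ or $\mathbb R^3$, and $A$ is the Radon transform with values in $L^2(S^{d-1}\times\mathbb R)$;*

*(b) $\Omega\subset\mathbb R^d$ is bounded and open, and $A$ is the inverse of the Dirichlet Laplacian.*

*Proof.* (a) Put $s=(d-1)/2\le1$. By [19, Theorem II.5.1], $\|Ax\|$ is equivalent to the $H^{-s}(\mathbb R^d)$-norm of the extension of $x$ by zero. This is the norm dual to that of $H^s(\Omega)$. Let $B=-\Delta$ with Neumann conditions. Interpolation between $L^2(\Omega)$ and $H^1(\Omega)$ identifies $H^s(\Omega)$ with the domain of $B^{s/2}$. So (1.4) holds with $\varphi_{s/2}$.

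(b) Take $B=-\Delta$ with Dirichlet conditions and $\varphi=\varphi_1$.

Both heat semigroups preserve nonnegativity, so Theorem 3.3(i) applies. □

Noisy data are handled by the standard argument of [20].

**Corollary 3.9.** *Suppose that Theorem 3.3(i) applies to (3.11). Let $\|b^\varepsilon-b\|\le\varepsilon$, $0<\gamma<2/L$ and $\nu>2/(2-\gamma L)$. Run (1.2) with data $b^\varepsilon$ from a fixed $x_0\in C$, and stop at the first index $N(\varepsilon)$ with $\|Ax_n^\varepsilon-b^\varepsilon\|\le\nu\varepsilon$. Then $N(\varepsilon)$ is finite for $\varepsilon>0$, and $x^\varepsilon_{N(\varepsilon)}\to x^*$ strongly as $\varepsilon\to0$.*

*Proof.* Before stopping, nonexpansiveness of $P_C$ gives

$$\|x^\varepsilon_{n+1}-x^*\|^2\le\|x^\varepsilon_n-x^*\|^2-\gamma\big(2-\gamma L-2/\nu\big)\|Ax_n^\varepsilon-b^\varepsilon\|^2.$$

So $N(\varepsilon)$ is finite and the error decreases up to that index. For fixed $n$, $x_n^\varepsilon\to x_n$ as $\varepsilon\to0$.

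Along a subsequence of any sequence $\varepsilon\to0$, either $N(\varepsilon)=N$ is constant or $N(\varepsilon)\to\infty$. In the first case $Ax_N=b$, so $x_N=x^*$. In the second, $\limsup\|x^\varepsilon_{N(\varepsilon)}-x^*\|\le\|x_n-x^*\|$ for every $n$, and the right side tends to zero. □

The set (3.9) was built for the purpose. Our last theorem shows that, over all admissible $B$, the exponent $a=1$ cannot be raised even for the positive cone.

**Theorem 3.10.** *Let $C$ be the positive cone of $\ell^2$ and let $a>1$. There are a self-adjoint operator $B\ge I$, for which $C$ is $B$-invariant, and a point $x^*\in C$ with the following property. For (3.11) with $A=B^{-a}$ and any parameters of type (G) or (F), some starting point gives a sequence that does not converge strongly.*

*Proof.* We may assume $a\le2$. Indeed, if $B$ serves for the exponent $2$, then $B^{2/a}$ serves for $a>2$, because its semigroup consists of averages of the operators $e^{-\tau B}$ by subordination.

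Fix $\theta\in(1/a,1)$ and a large integer $k_0$. Label the standard basis as $\xi_k,\xi_k'$ $(k\ge k_0)$ and $h_j$ $(j\ge k_0^3)$. Put

$$e_k=\cos(2^{-k})\xi_k-\sin(2^{-k})\xi_k',\qquad u_k=\sin(2^{-k})\xi_k+\cos(2^{-k})\xi_k',\qquad x^*=\sum_k2^{-k}\xi_k'.$$

Then $|e_k|\le2^ku_k$ coordinatewise. Form the spiral with these $e_k$ and $j_k=k^3$.

Let $Y$ be the closed span of all $u_k$ and $h_j$. Define a self-adjoint operator $D$ by $D=2I$ on $Y$ and $De_k=\mu_ke_k$, where $\mu_k=2^{1+\theta k^3}$. It is a direct sum of matrices of order at most two with nonpositive off-diagonal entries, so $e^{-\tau D}$ preserves $C$.

For $j$ in the $k$th block, the vector

$$c_j=2^{k+1}\mu_{k+1}(u_k+u_{k+1})-Dg_j$$

is nonnegative. Since $\theta<1$, we can choose $k_0$ so that $\sum_j2^{-j}\|c_j\|\le1/2$. The operator

$$Tx=\sum_j2^{-j}\big(\langle x,c_j\rangle h_j+\langle x,h_j\rangle c_j\big)$$

is self-adjoint, preserves $C$, and has norm at most $1$. Set $B=D-T$. Then $B\ge I$, and $C$ is $B$-invariant by Trotter's product formula. With $\varphi=\varphi_a$ we have $\|x\|_\varphi=\|B^{-a}x\|$.

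To prove (3.7), put $\psi_j=g_j-2^jh_j$. Since $Th_j=2^{-j}c_j$,

$$B\psi_j=2^{k+1}\mu_{k+1}(u_k+u_{k+1})-Tg_j-2^{j+1}h_j.$$

This vector lies in $Y$ and has norm at most $K2^j$. As $\|By\|\le3\|y\|$ for $y\in Y$, we get $\|B^a\psi_j\|\le\|B^2\psi_j\|\le K2^j$. For $x\in C$ it follows that

$$\langle x-x^*,g_j\rangle=\langle x-x^*,\psi_j\rangle+2^j\langle x,h_j\rangle\ge-K2^j\|x-x^*\|_\varphi.$$

To prove (3.6), put $Gx=\sum_i2^{-i}\langle x,g_i\rangle h_i$. Then $Te_k=-\mu_kGe_k$, whence

$$Be_k=\mu_k(e_k+Ge_k),\qquad \|Ge_k\|\le\mu_k^{-1},\qquad \|B^{-1}e_k\|\le2\mu_k^{-1}.$$

Since $0<a-1\le1$, Jensen's inequality yields

$$\|e_k+Ge_k\|_\varphi=\mu_k^{-1}\|B^{1-a}e_k\|\le2\mu_k^{-a}.$$

Define

$$w_j=x^*+p_j+\sum_{i\le j}2^{-i}\langle p_j,g_i\rangle h_i.$$

We have $x^*+p_j\ge0$, so $w_j\in C$ by (2.3). For $j$ in the $k$th block, $\|w_j-x^*-p_j\|\le\|Gp_j\|\le2\mu_k^{-1}$, which is summable in $j$. Again by (2.3),

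$$\|w_j-x^*\|_\varphi\le\|p_j+Gp_j\|_\varphi+\sum_{i>j}2^{-i}(i-j)\Delta_j\le4\mu_k^{-a}+2^{1-j}\Delta_j.$$

Because $a\theta>1$, the series $\sum_k4^{(k+1)^3}\mu_k^{-2a}$ converges. Thus (3.6) holds, and Proposition 3.6 applies. □

*Remark 3.11.* Condition (1.4) forces $\nabla f(x^*)=0$, so the theorems do not cover unattainable data, except through the stopping rule of Corollary 3.9. The operator in Theorem 3.10 is specially constructed. We do not know whether strong convergence can fail for the positive cone in the setting of Theorem 3.7 when $s>2$.
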